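# The Price of Time and Risk: A Complexity Dichotomy for Planning with General Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive reinforcement learning with general discounting lets an agent choose its time preference and its risk preference separately. We determine which choices preserve the efficient planning of standard Markov decision processes. Among all discount profiles, and all objectives that are upper envelopes of expected utilities, only one family does: quasi-hyperbolic (including exponential) discounting with risk neutrality. For every other combination, finding an optimal first action is EXPTIME-hard, and finding an $\varepsilon$-optimal one with $\varepsilon$ in binary is PSPACE-hard. The lower bounds assume neither smoothness nor computability of the discount profile. They also hold for the single discount function $1/(1+t)$, where they are tight for the expected return: hyperbolic planning is decidable and EXPTIME-complete. Finally, we give an approximation scheme whose cost is polynomial in $1/\varepsilon$ and in the logarithm of the horizon. Under the exponential time hypothesis, a power of $1/\varepsilon$ is unavoidable.

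## 1 Introduction

A Markov decision process (MDP) with an exponential discount factor and an expected-return objective is solved by one linear program. The cost is polynomial in the number of digits of the data, however long the effective horizon and however high the required accuracy. Exponential discounting is also distinguished on behavioral grounds: it is the only delay-based discounting under which an agent never wants to revise its plan (Strotz, 1955).

Many agents have other preferences. Hyperbolic discounting has therefore been brought into reinforcement learning (RL) (Fedus et al., 2019; Schultheis et al., 2022), as have static risk measures (Pires et al., 2025). Moghimi, Coache and Ku (2026) combine the two. They augment the state with time and accumulated reward, and prove that backward induction optimizes any optimized certainty equivalent (OCE) under any discount function over a finite horizon. Their infinite-horizon guarantee concerns entropic risk and replaces the tail of the discount function by an exponential one.

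Backward induction visits every time step. One might hope for an analogue of the linear program, at least for simple preferences. Hyperbolic discounting is the natural candidate, because it is a mixture of exponential discounts, each of which is easy. To our knowledge, it was not known whether optimal hyperbolic planning is hard, or even decidable. Appendix A discusses earlier work.

We therefore ask which time and risk preferences admit efficient planning. The answer is a computational counterpart of Strotz's theorem.

**Contributions.** First, we prove a dichotomy (Section 4). Quasi-hyperbolic, risk-neutral planning reduces to a standard MDP. Every other pair of a discount profile and an objective in our class gives a problem that is EXPTIME-hard exactly and PSPACE-hard at high accuracy. In particular, it has no exact polynomial-time algorithm, unconditionally.

Second, we treat a single fixed discount function, with no adjustable time scale (Section 5). The lower bounds hold for every generalized hyperbolic function $(1+kt)^{-b}$. For risk-neutral hyperbolic discounting, we prove matching upper bounds using linear forms in logarithms.

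Finally, we show what remains feasible (Section 6). For any summable discount function and any Lipschitz OCE, including Mean-CVaR, a randomized clock reduces approximate planning to stationary MDPs whose size is logarithmic in the horizon.

## 2 Motivating Example

Let $d_t=1/(1+t)$ and $\theta=1-1/q$ for an integer $q\ge2$. One state offers a choice between $\theta$ now and $1$ at the next step. A twin state offers only $\theta$ now. At time $t$, their values differ by
$$\tau_t=\max(d_{t+1}-\theta d_t,\,0).$$
Since $d_{t+1}/d_t=1-1/(t+2)$, the difference is zero for $t\le q-2$ and positive afterwards. This is an ordinary preference reversal, but it also acts as an *alarm*: a 100-bit number $q$ marks a time near $2^{100}$. Under exponential discounting, $\tau_t=\gamma^t\max(\gamma-\theta,0)$ is either always zero or never zero.

Risk aversion has the same effect. Take $d_t=\gamma^t$ and the objective $-\log\mathbb E[e^{-G}]$, and offer a sure reward of $1$ against a fair gamble between $0$ and $3$. At time $0$, the sure reward is preferred. At late times the discounted stakes are small, and the gamble is preferred. The switch occurs at a time of order $1/(1-\gamma)$.

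An alarm yields a clock. States with self-loops compute the averages $e_t=\tau_t+\sigma e_{t+1}$ and $w_t=e_t+\sigma w_{t+1}$. Before the alarm, $e_t=\sigma e_{t+1}$, so
$$w_t/e_t=1+w_{t+1}/e_{t+1}.$$
The ratio counts time exactly, whatever the discount function does after the alarm. We will use this counter to drive an exponentially long computation.

## 3 Planning with Time and Risk Preferences

**Notation.** We write $(x)_+=\max(x,0)$, $\mathrm{df}(G)$ for the law of $G$, and $\Delta(I)$ for the probability laws on an interval $I$, with the weak topology.

**Markov decision processes.** An MDP has finite state and action sets, an initial state $s_0$, and rational transition probabilities $P$ and rewards $r(s,a)$, written in binary. Policies may be randomized and history-dependent. A discount function is a non-increasing sequence $d_t\ge0$ with $d_0=1$. The return is $G=\sum_{t\ge0}d_t\,r(S_t,A_t)$.

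An MDP is *episodic* if every policy, from every state, almost surely reaches an absorbing zero-reward state $\bot$. We consider inputs whose returns are uniformly bounded. When the objective is the mean, we also allow all episodic inputs.

**Time preferences.** A *discount profile* is a non-increasing function $D:[0,\infty)\to[0,1]$ with $D(0)=1$, $\beta\doteq D(0+)>0$ and $D(x)\to0$ as $x\to\infty$. Together with a positive integer time scale $T$, it defines $d_t=D(t/T)$. Examples are $e^{-x}$, $(1+x)^{-b}$, mixtures of exponentials, and the finite horizon $\mathbf 1_{[0,1)}$.

The profile is *quasi-hyperbolic* (Phelps and Pollak, 1968) if $D(x)=\beta e^{-\kappa x}$ for all $x>0$ and some $\kappa>0$. The case $\beta=1$ is exponential discounting.

**Risk preferences.** A functional $K$ on compactly supported laws is a *utility envelope* if the following holds for every $M>0$. There are a constant $L$ and a set $\mathcal U$ of non-decreasing $L$-Lipschitz functions on $[-M,M]$, compact in the supremum norm, such that
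$$K(\nu)=\max_{u\in\mathcal U}\int u\,d\nu\qquad\text{for all }\nu\in\Delta([-M,M]).\tag{1}$$
We call $K$ *risk-neutral* if it depends only on the mean.

The class contains the expected value of every non-decreasing, locally Lipschitz utility. It also contains every OCE (Ben-Tal and Teboulle, 2007),
$$\mathrm{OCE}_f(G)=\max_c\{-c+\mathbb E f(c+G)\},$$
where $f:\mathbb R\to\mathbb R$ is concave and non-decreasing, $f(0)=0$ and $f(x)\le x$. Indeed, $f(x)-x$ is concave and maximal at $0$, so $-c$ can be restricted to any interval containing the values of $G$. CVaR, Mean-CVaR and entropic risk are OCEs.

**The planning problem.** The agent commits to a policy at time zero. Let $Q(a)$ be the supremum of $K(\mathrm{df}(G))$ over policies whose first action is $a$. The pair $(D,K)$ is fixed. The input is an MDP, the scale $T$ and a rational $\varepsilon\ge0$, all in binary. The output is an action $a$ with $Q(a)\ge\max_{a'}Q(a')-\varepsilon$.

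The exponential time hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$ (Impagliazzo and Paturi, 2001).

**Definition 3.1 (Intractability).** A planning problem is *intractable* if all of the following hold.

1. With $\varepsilon=0$, it is EXPTIME-hard.
2. With $\varepsilon>0$, it is PSPACE-hard.
3. Under ETH, there is $c>0$ such that no algorithm solves it in time $\mathrm{poly}(\text{input length})\cdot\varepsilon^{-c}$.

## 4 A Dichotomy for General Discounting

We first describe what value functions can compute. Fix a bounded sequence $h=(h_t)_{t\ge1}$ with $h_t\ge 0$. A *program* derives further bounded sequences, called *signals*, from $h$. It uses four operations, each carrying a *factor*.

- **Shift:** $y_t=x_{t+1}$. The factor is $1$.
- **Linear combination:** $y=\alpha x+\alpha'x'$ with rational $\alpha,\alpha'$. The factor is $2\lceil\max(1,|\alpha|,|\alpha'|)\rceil$.
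- **Accumulation:** for an integer $q\ge1$, $y=\mathsf A_qx$ is the unique bounded solution of $y_t=(x_t+(1-1/q)y_{t+1})_+$. The factor is $q$. Note that $\mathsf A_1x=(x)_+$.
- **Feedback:** a bounded vector signal $X$ satisfying $X_t=\Phi(x_t,X_{t+\ell_\Phi}/\Gamma_\Phi)$, where $x$ is a vector of earlier signals. The factor is $\Gamma_\Phi$.

The *loss* $\Gamma(x)$ of a signal is the largest product of factors along a chain of operations leading to it.

In a feedback operation, $\Phi$ is a *circuit*, meaning a composition of linear combinations and positive parts. Circuits are positively homogeneous. The integer $\ell_\Phi$ is the depth of $\Phi$ plus one, and $\Gamma_\Phi$ is twice its loss. The next lemma (proof in Appendix B.1) supplies a solution $X$, and we only use the equation it satisfies.

**Lemma 4.1 (Compilation).** *From a program one can build, in polynomial time and without knowing $h$, an episodic MDP with at most two actions per state and a state $s_{\rm pay}$ leading to $\bot$, with the following property. Let $V_t$ be the optimal value at time $t$ when the only payoff is $-h_k$ for visiting $s_{\rm pay}$ at time $k$. Every signal $x$ has states $s_x^\pm$ and a delay $\ell$, polynomial in the size of the program, such that*
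$$V_t(s_x^+)-V_t(s_x^-)=x_{t+\ell}/\Gamma(x)\qquad\text{for all }t\ge1.\tag{2}$$

For positive integers $N$ and $B$, call a signal $\tau$ an *$(N,B)$-alarm* if

- $0\le\tau_t\le B$ for all $t$;
- $\tau_t=0$ for $t\le2N$;
- $\tau_t\ge1/B$ for some $t\le B$.

We do not need to know when the alarm rings, how often, or with what shape. This is what allows arbitrary preferences. The following is proved in Appendix B.2.

**Proposition 4.2 (Computing with an Alarm).** *Consider an instance of one of three kinds:*

1. *an input of length at most $n$ on which a fixed deterministic two-stack machine halts within $2^n$ steps;*
2. *a quantified 3-CNF formula with $n$ variables;*
3. *a 3-SAT formula with $n$ variables.*

*Let $N=2^{n+c_0}$ for a suitable constant $c_0$, and let $\tau$ be a signal of loss $B^{O(1)}$. In time $\mathrm{poly}(n,\log B)$, its program can be extended to produce a signal $o$ with the following property. Whenever $\tau$ is an $(N,B)$-alarm and $t\le N$, the value $o_t$ is positive for a yes-instance and negative for a no-instance. Moreover, $|o_t|/\Gamma(o)$ is at least $B^{-O(N)}$, $B^{-O(n)}$ and $B^{-O(1)}$ in the three cases, uniformly in $h$.*

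It remains to identify the preferences that produce an alarm. All but one family do (proof in Appendix C.1).

**Theorem 4.3 (Dichotomy for Time and Risk).** *Let $D$ be a discount profile and $K$ a non-constant utility envelope.*

*(a) If $D$ is quasi-hyperbolic and $K$ is risk-neutral, an optimal action is obtained by solving one standard MDP with discount factor $\gamma=e^{-\kappa/T}$.*

*(b) In every other case, planning is intractable. This holds already for episodic MDPs with at most two actions per state, rewards in a fixed finite set, and at most two nonzero rewards per trajectory.*

In case (a), linear programming is exact and polynomial when $\beta$ and $\gamma$ are supplied as rationals. Otherwise, polynomially many of their digits suffice to maximize the mean within $\varepsilon$ in polynomial time.

**Remark 4.4 (On the Quasi-Hyperbolic Exception).** Quasi-hyperbolic agents do reverse their preferences, but only between time zero and all later times. Their reversal cannot be postponed, so it gives no alarm. The reduction in (b) depends on $D$ and $K$ only through finitely many rational constants.

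## 5 Extension to Fixed Discount Functions

### 5.1 Slowly Decaying Discount Functions

In Theorem 4.3, the time scale $T$ is part of the input. For slowly decaying discount functions it is not needed (proof in Appendix C.2).

**Theorem 5.1 (Hardness without a Time Scale).** *Let $K$ be a non-constant utility envelope with concave utilities, such as the mean or any OCE. Fix a discount function $d$ such that, for some integer $C\ge1$,*
$$0<d_{t+1}\le\big(1-(t+1)^{-C}\big)d_t\qquad\text{for all }t\ge1.$$

*(a) If $\log(1/d_t)=O(\log t)$, planning is intractable.*

*(b) If $\log(1/d_t)\le t^{o(1)}$, then under ETH there is no polynomial-time algorithm for planning with $\varepsilon>0$ in binary.*

Part (a) covers $(1+kt)^{-b}$ for all real $k,b>0$.

For the mean, the growth condition in (b) is sharp. If $\log(1/d_t)\ge t^c$ for some $c>0$ and all large $t$, the horizon can be truncated after polynomially many steps. Backward induction is then polynomial, provided the digits of $d_t$ are efficiently computable.

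### 5.2 Hyperbolic Discounting

Truncation alone does not solve the exact problem, because two actions may be tied or extremely close. Under hyperbolic discounting, their values need not even be algebraic. We show that they are linear forms in logarithms of algebraic numbers, which bounds how close distinct values can be (proof in Appendix D).

**Theorem 5.2 (Complexity of Hyperbolic Planning).** *Consider episodic MDPs with $d_t=1/(1+t/T)$ and the expected return as objective. Deciding whether a given first action is optimal is EXPTIME-complete. Planning with $\varepsilon>0$ in binary is PSPACE-hard and solvable in polynomial space. Both statements hold when $T$ is part of the input and when $T=1$.*

## 6 Approximation in Infinite Horizon

The hard instances rely on exact timekeeping. At moderate accuracy, it is enough to know the time up to a small relative error, and a stationary random process can provide this. Write $W=\sum_td_t$.

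> **Algorithm 1: Planning with a Randomized Clock**
>
> **Input:** an MDP with rewards scaled to $[0,1]$, discount function $d$, utility $f$, horizon $H$, accuracy $\varepsilon$.
>
> 1. Set $d_t\leftarrow0$ for $t\ge H$, and $\eta\leftarrow1/\lceil(28/\varepsilon)^2\rceil$.
> 2. Set $t_0=0$, $n_i=\max(1,\lfloor\eta t_i\rfloor)$ and $t_{i+1}=t_i+n_i$, stopping when $t_m\ge H$. Let $\bar W=\sum_{i<m}n_id_{t_i}$.
> 3. Augment the state with a clock $i$ and a stock $z$, both initially $0$. On receiving reward $r$, round $d_{t_i}r$ randomly and without bias to an adjacent multiple of $\eta\bar W$. Add the result to $z$ and cap $z$ at $\bar W$. Then increase $i$ by one with probability $1/n_i$. Stop when $i=m$.
> 4. For each multiple $c$ of $\eta\bar W$ in $[-\bar W,0]$, solve this MDP with terminal payoff $f(c+z)-c$ by linear programming.
>
> **Output:** the stationary policy with the largest value, continued arbitrarily once $i=m$.

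The agent simulates the clock and the stock itself. They take $O(\varepsilon^{-2}\log H)$ and $O(\varepsilon^{-2})$ values, respectively. The guarantee is proved in Appendix E.

**Theorem 6.1 (Performance Bound for the Randomized Clock).** *Let $f$ be an $L$-Lipschitz OCE utility, let rewards lie in $[0,R_{\max}]$, and let $d$ be summable. Assume that $d$ and $f$ have rational values on rational inputs, computable in polynomial time. Let $\varepsilon\in(0,1)$ and $H\ge2$ satisfy $\sum_{t\ge H}d_t\le\varepsilon W/4$. Then Algorithm 1 returns a policy whose OCE is within $\varepsilon LR_{\max}W$ of the optimum. Its running time is polynomial in the input length, $\log H$ and $1/\varepsilon$.*

For $(1+t/T)^{-b}$ with fixed $b>1$, one can take $\log H=O(\log(2T/\varepsilon))$.

For integrable profiles, $W=O(T)$, and the instances encoding 3-SAT have $T=2^{O(n)}$. Adding a constant to all rewards only shifts the OCE. The ETH bound of Theorem 4.3 therefore also applies to the normalized accuracy used here.

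## 7 Conclusion

Within the class studied, high-accuracy planning is efficient only for quasi-hyperbolic, risk-neutral agents, unless P = PSPACE. A departure in either time or risk creates a preference reversal that can be postponed, and such a reversal supports general computation. For summable discounting and Lipschitz OCEs, moderate accuracy remains affordable even at very long horizons.

The lower bounds are worst-case statements that use exponentially small accuracies. We prove matching PSPACE and EXPTIME upper bounds only for risk-neutral hyperbolic discounting, and other preferences may be harder. Objectives outside (1) and agents without commitment are not covered.

## Appendix A. Related Work

**Complexity of Planning.** The closest result is that of Balaji et al. (2019). Answering a question of Papadimitriou and Tsitsiklis (1987), they prove that exact finite-horizon planning with a binary horizon is EXPTIME-complete. In our terms, this is the profile $\mathbf 1_{[0,1)}$ with the mean as objective. We borrow their ideas of simulating piecewise-linear programs by Bellman updates and removing subtraction through offsets. Their computation starts at a known terminal time. Our main task is to create such a starting point from an arbitrary preference, and to keep the answer visible at polynomially many bits.

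**General Discounting.** Feinberg and Shwartz (1994) prove that finite mixtures of exponential criteria have eventually stationary optimal policies. Appendix D uses a similar argument, based on Blackwell (1962). Bahmani et al. (2026) give a polynomial algorithm for such mixtures when the discount factors are polynomially separated, and prove NP-hardness for stationary policies. Gan et al. (2023) prove EXPTIME-hardness for equilibria between successive selves with changing discount factors, which is a different solution concept.

**Risk-Sensitive Planning.** Jaquette (1976) showed that discounted exponential utility calls for non-stationary policies. Bäuerle and Rieder (2014) treat general utilities by state augmentation. Hardness is known for particular objectives, including mean-variance (Mannor and Tsitsiklis, 2011) and budget probabilities (Haase and Kiefer, 2015). Marthe et al. (2023) characterize the objectives that distributional dynamic programming optimizes in undiscounted finite-horizon problems. Their result concerns one algorithm, whereas Theorem 4.3 concerns all algorithms.

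**Techniques.** The stack encoding is due to Siegelmann and Sontag (1995). Iterated tent maps (Telgarsky, 2016) and medians of shifted copies (Lu et al., 2021) are familiar from ReLU networks. The generic differentiability argument follows Mazur (1933). The randomized clock is in the spirit of Morris (1978) and Carr (1998).

## Appendix B. Proofs for the Simulation

### B.1 Compilation (Lemma 4.1)

The values $V_t$ are bounded. They satisfy $V_t(\bot)=0$, $V_t(s_{\rm pay})=-h_t$ and, at all other states,
$$V_t(s)=\max_a\sum_{s'}P(s'|s,a)V_{t+1}(s').$$
Thus $(\bot,s_{\rm pay})$ represents $h$ with delay $0$ and loss $1$.

A pair can be *padded*: two new states move to its respective members with probability $p$, and otherwise to $\bot$. This adds one to the delay and multiplies the value difference by $p$. Padding with $p=1$ also implements a shift.

**Step 1 – Linear combinations.** Pad the inputs to a common delay. Exchanging the members of a pair changes its sign, so assume $\alpha,\alpha'\ge0$. Let $s_y^\pm$ move to $s_x^\pm$ with probability $\alpha\Gamma(x)/\Gamma(y)$, to $s_{x'}^\pm$ with probability $\alpha'\Gamma(x')/\Gamma(y)$, and otherwise to $\bot$. Both probabilities are at most $1/2$, and (2) holds with the delay increased by one.

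**Step 2 – Accumulation.** The state $s_y^-$ has one action. It moves to $s_x^-$ with probability $1/q$, and otherwise to $s_y^-$. The state $s_y^+$ has that same action and a second one, which moves to $s_x^+$ with probability $1/q$, and otherwise to $s_y^+$. The value difference $\Delta_t$ of the new pair satisfies
$$\Delta_t=\Big(\frac{x_{t+\ell+1}}{q\,\Gamma(x)}+\big(1-\tfrac1q\big)\Delta_{t+1}\Big)_+.$$
This recursion is a contraction on bounded sequences. Hence $\Delta_t=y_{t+\ell+1}/(q\Gamma(x))$.

**Step 3 – Feedback.** Pad the inputs $x$ to a common delay $\ell'$ and loss $\Gamma'$. Compile $\Phi$ by Steps 1 and 2, using placeholder pairs for its second argument. Pad its outputs to delay $\ell_\Phi$ and loss $\Gamma_\Phi$ relative to its inputs, with $p\le1/2$ in the final padding. Then identify the placeholders with the output pairs.

The identities above use only the Bellman equations of the new states, so they remain valid. The vector of output differences therefore satisfies
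$$\Delta_t=\Gamma_\Phi^{-1}\,\Phi\big(x_{t+\ell_\Phi+\ell'}/\Gamma',\ \Delta_{t+\ell_\Phi}\big).$$
By homogeneity, $X_{t+\ell_\Phi+\ell'}\doteq\Gamma_\Phi\Gamma'\Delta_t$ solves the feedback equation. Define the finitely many earlier terms by that equation.

Every self-loop is left with a fixed positive probability, and every pass through a feedback loop ends in $\bot$ with probability at least $1/2$. The MDP is therefore episodic. Its size and the bit lengths of its probabilities are polynomial. ∎

### B.2 Computing with an Alarm (Proposition 4.2)

We take $c_0\ge4$ and assume that formulas have no repeated clauses. Note that an alarm has $B>2N$.

**Step 1 – An exact ramp.** Let $\sigma=1-1/(2B)$, $e=\mathsf A_{2B}\tau$ and $w=\mathsf A_{2B}e$. These signals are nonnegative, so
$$e_t=\tau_t+\sigma e_{t+1}\le2B^2,\qquad w_t=e_t+\sigma w_{t+1}\le4B^3.$$
Since $\sigma^B\ge1/2$, for $t\le2N$ we have
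$$e_t=\sigma e_{t+1}\ge\frac1{2B},\qquad \frac{w_t}{e_t}=1+\frac{w_{t+1}}{e_{t+1}}\le8B^4.\tag{3}$$

We use $e$ as the unit. Any computation with affine maps and positive parts can be applied to the ratios $x_t/e_t$ by replacing the constant $1$ with $e$. In particular, $\mathrm{sat}(x)=(x)_+-(x-e)_+$ lies between $0$ and $e$ at all times.

Boolean values are represented by $0$ and $e_t$. Negation is $e-b$ and disjunction is $\mathrm{sat}(b+b')$. Every signal used as a Boolean below lies in $[0,e_t]$ for all $t$, including times at which it has no Boolean meaning.

**Step 2 – Five counters.** For $i=0,\dots,4$ and $t\le2N$, put
$$z_t=w_t/e_t+iN/5,\qquad j_t=\lfloor z_t\rfloor\bmod N.$$
Fix a read-out time $t_0\le N$. Call copy $i$ *good* if the fractional part of $z_{t_0}$ lies in $[1/10,9/10)$ and $z_{t_0}\bmod N\ge N/5$.

Since $N$ is coprime to $5$, the five values of $z_{t_0}$ are equally spaced both modulo $1$ and modulo $N$. Each condition thus excludes exactly one copy, and at least three copies are good.

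We build the same program on each copy and let $o$ be the median of the five outputs. The median is a circuit, because $\max(x,y)=y+(x-y)_+$. It suffices to prove that every good copy has an output of the required sign and size at $t_0$.

In a good copy, $j_{t_0}\ge N/5-1\ge N/8$. As $t$ decreases from $t_0+j_{t_0}<2N$ to $t_0$, equation (3) shows that $j_t$ takes the values $0,1,\dots,j_{t_0}$ in order. We call this interval, traversed backwards in time, the *run*.

**Step 3 – Reading the counter.** Choose the least $m$ with $2^m>8B^4+N$. Set $v_0=z_t/2^m$ and $v_{l+1}=1-|2v_l-1|$. Then $v_l\equiv\pm2^lv_0\pmod1$.

On the run, $z_t$ is at distance at least $1/10$ from the integers. Hence $|v_l-1/2|\ge2^{-m}/10$ for $l<m$, and the bit $g_l=\mathbf 1[v_l>1/2]$ equals $\mathrm{sat}(10\cdot2^m(v_l-1/2))$.

The map $v_l\mapsto v_{l+1}$ deletes the leading binary digit, and complements the rest if that digit was $1$. So the $(l+1)$-st digit of $v_0$ is $g_0\oplus\dots\oplus g_l$. This gives all digits of $\lfloor z_t\rfloor$, and hence of $j_t$. Each chain in this step has $O(m)$ constant factors and one factor $O(2^m)$, so the digits have loss $B^{O(1)}$.

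**Step 4 – A resettable memory.** For Boolean signals $b$ (input) and $c$ (reset), let
$$y=\mathsf A_{2B}(b-8B^4c),\qquad\mathrm{latch}(b,c)=\mathrm{sat}(y).$$
Accumulation is monotone, so $y\le w$ at all times.

On the run, if $c_t=e_t$, then (3) gives $y_t\le(w_t-8B^4e_t)_+=0$. If $c_t=0$, then $y_t/e_t=b_t/e_t+y_{t+1}/e_{t+1}$. Thus the latch records whether $b$ has been true strictly after the last reset, up to and including the current step.

All our latches are reset at $j=0$, so their values on the run do not depend on anything outside it. Each latch multiplies the loss by $B^{O(1)}$.

**Step 5 – Satisfiability.** Evaluate the formula on the lowest $n$ digits of $j$, using a Boolean circuit of depth $O(\log n)$. Feed the result to a latch reset only at $j=0$. The run contains $j=1,\dots,2^n$, which covers all assignments. At $t_0$, the latch $b$ is therefore true exactly when the formula is satisfiable. The output $2b-e$ has absolute value $e_{t_0}\ge1/(2B)$ and loss $B^{O(1)}$.

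**Step 6 – Quantified formulas.** Write the formula as $\mathsf Q_nx_n\cdots\mathsf Q_1x_1\,\varphi$, and read $x_l$ from the digit of $j$ of weight $2^l$. An *$l$-block* is an aligned block of $2^{l+1}$ consecutive counter values. We construct $b^l$ so that, at the last position of every $l$-block in the run, it equals the truth value of $\mathsf Q_lx_l\cdots\mathsf Q_1x_1\,\varphi$.

Let $b^0=\varphi$. If $\mathsf Q_l=\exists$, let $b^l$ be a latch reset at the first position of each $l$-block. Its input is "$b^{l-1}$ is true and $j$ ends an $(l-1)$-block". Resets occur at even $j$ and inputs at odd $j$, so they never coincide. The two $(l-1)$-blocks of an $l$-block have $x_l=0$ and $x_l=1$, which proves the induction step. If $\mathsf Q_l=\forall$, do the same with $b^{l-1}$ and the result both negated.

The run contains a complete $n$-block, since $j_{t_0}\ge N/8\ge2^{n+1}$. A final latch $b$, reset only at $j=0$, stores the value of $b^n$ at $j=2^{n+1}-1$. The output is $2b-e$. There are $n+1$ latches, so the loss is $B^{O(n)}$.

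**Step 7 – Machines.** Encode a binary stack $b_1b_2\cdots$ by $y=\sum_i(2b_i+1)4^{-i}\in[0,1)$. With unit $1$, the stack operations are:

- nonemptiness: $\mathrm{sat}(4y)$;
- top symbol: $b_1=\mathrm{sat}(4y-2)$;
- pop: $4y-2b_1-1$;
- push $b$: $(y+2b+1)/4$.

A value $v\in[0,1]$ is selected by a bit $b$ through $(v+b-1)_+$.

Represent a configuration by a vector $Y\in[0,1]^k$ holding the constant $1$, the indicators of the control states and the two stacks. Using the first coordinate as the unit, one machine step is a fixed circuit $F$. We let halting configurations be fixed points. Write $Y_0,Y_1,\dots$ for the computation on the given input.

Apply feedback to the circuit
$$\Phi(e,c,X)=c\,Y_0+\big(\min(F(X),e)-c\big)_+,$$
with operations taken coordinatewise. The entries of $Y_0$ lie in $[0,1]$, so $\ell=\ell_\Phi$ and $\Gamma=\Gamma_\Phi\ge2$ depend only on the machine. Choose $c_0$ with $2^{c_0}\ge8\ell$, and let $c$ be true exactly when $j<\ell$.

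When $c_t=e_t$, we get $X_t=e_tY_0$, whatever $X_{t+\ell}$ is. Suppose instead that $c_t=0$ and $X_{t+\ell}=aY_i$ with $0<a\le e_{t+\ell}$. Then $a/\Gamma\le\sigma^\ell e_{t+\ell}=e_t$, so $X_t=(a/\Gamma)Y_{i+1}$. By induction,
$$X_{t_0}=\Gamma^{-i}e_{t_0+i\ell}\,Y_i,\qquad i=\lfloor j_{t_0}/\ell\rfloor\ge2^n.$$
Output the accepting coordinate minus the rejecting one. It has the correct sign, absolute value at least $\Gamma^{-N}/(2B)$, and loss $B^{O(1)}$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Dichotomy for Time and Risk (Theorem 4.3)

In case (a), $K$ is a non-decreasing function of the mean, and $d_t=\beta\gamma^t$ for $t\ge1$. An optimal action maximizes $r(s_0,a)+\beta\gamma\sum_sP(s|s_0,a)V^*_\gamma(s)$, where $V^*_\gamma$ is the standard optimal value. We now prove (b).

**Step 1 – Isolating one utility.** Choose $M$ so that $K$ is non-constant on $\Delta([-M,M])$. If $K$ is not risk-neutral, choose $M$ so that $K$ is not a function of the mean there either. Let $\mathcal U(\nu)$ be the set of maximizers in (1). If $\nu_i\to\nu$ and $u_i\in\mathcal U(\nu_i)$, then $(u_i)$ has limit points by compactness, and all of them lie in $\mathcal U(\nu)$.

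Call $\nu$ *regular* if all members of $\mathcal U(\nu)$ differ by constants. We show that regular laws are dense. For distinct rationals $x,y\in[-M,M]$ and an integer $k\ge1$, consider the laws having two maximizers whose increments $u(x)-u(y)$ differ by at least $1/k$. This set is closed.

It also has empty interior. Every nonempty open set contains a law $\nu$ with atoms at $x$ and $y$, and hence a segment $\nu+s(\delta_x-\delta_y)$. Along this segment $K$ is convex, so it is differentiable at some interior point. There, every maximizer has $u(x)-u(y)$ equal to the derivative. Baire's theorem now gives density.

Suppose every regular law had an affine maximizer. By taking limits, every law $\nu$ would have one. Then $K(\nu')\ge K(\nu)$ whenever the means agree, so $K$ would be a function of the mean. Similarly, constant maximizers would make $K$ constant.

We may therefore fix a regular law $\nu^*$ whose maximizer $u^*$ is non-constant, and is non-affine unless $K$ is risk-neutral. The limit property also gives:

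> (∗) For every $\eta>0$, there is a neighborhood of $\nu^*$ in which every maximizer is uniformly within $\eta$ of $u^*$ plus a constant.

**Step 2 – A non-exponential effective profile.** Call $(z,r)$ *admissible* if $-M<z-\beta r<z<M$. Define
$$\psi_{z,r}(x)=u^*(z)-u^*(z-rD(x)),\qquad x>0.$$
This function is nonnegative and non-increasing. We claim that, for some admissible pair, it violates the identity
$$\psi(x)\psi(y)=\psi\big(\tfrac{x+y}2\big)^2\qquad\text{for all }x,y>0.\tag{4}$$

First, a nonzero, nonnegative, non-increasing solution of (4) is exponential. A zero at $y$ would give a zero at $2y/3$, and by iteration everywhere. So $\psi>0$, and $\log\psi$ is monotone and midpoint affine, hence affine.

Now suppose (4) holds for every admissible pair. Since $u^*$ is Lipschitz, non-decreasing and non-constant, it has a positive derivative at some $z_0\in(-M,M)$. Divide (4) for $\psi_{z_0,r}$ by $r^2$ and let $r\to0$. This shows that $D$ satisfies (4). Thus $D$ is quasi-hyperbolic, and it maps $(0,\infty)$ onto $(0,\beta)$.

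Take an admissible pair with $z-\beta r<z_0\le z$. Then $\psi_{z,r}$ is nonzero and therefore exponential. Consequently,
$$u^*(z)-u^*(z-y)=Ay^p\qquad(0<y<\beta r)$$
for some $A>0$ and $p$.

For $z=z_0$, the finite positive derivative forces $p=1$. Hence $u^*$ is affine with positive slope on $(-M,z_0]$. For $z>z_0$, the function $Ay^p$ is then affine and non-constant on $(z-z_0,\beta r)$, so again $p=1$. It follows that $u^*$ is affine on $[-M,M]$. By Step 1, $K$ is risk-neutral, and we are in case (a). This contradiction proves the claim.

Failure of (4) is an open condition on $(z,r)$. We can thus fix rationals $r_0,r_1$ such that $(\beta r_0,r_1)$ is admissible and $\psi\doteq\psi_{\beta r_0,r_1}$ violates (4). In particular, $\psi(0+)>0$ and $\psi$ is not exponential.

**Step 3 – The alarm.** Let
$$\bar\psi(x)=\int_0^\infty e^{-y}\psi(x+y)\,dy,\qquad\lambda=\bar\psi(0)/\psi(0+)>0.$$
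The function $\bar\psi$ is Lipschitz, and $\bar\psi'=\bar\psi-\psi$ almost everywhere. If $\bar\psi=\lambda\psi$ at every continuity point of $\psi$, this differential equation would make $\bar\psi$ exponential. By monotonicity, $\psi$ would be exponential too.

There are therefore a continuity point $x_1>0$ and a sign $\omega\in\{\pm1\}$ with $\omega(\bar\psi(x_1)-\lambda\psi(x_1))>0$. Choose a rational $\theta$ close to $\lambda$ with $\omega(\theta-\lambda)>0$. Then $Z=\omega(\bar\psi-\theta\psi)$ satisfies $Z(0+)<0<Z(x_1)$. Fix rationals $x_0,\delta>0$ such that $Z\le-2\delta$ on $(0,x_0]$ and $Z\ge2\delta$ near $x_1$.

Given $N$, set $T=\lceil2N/x_0\rceil$ and define
$$\tau=\big(\omega\,(T^{-1}\mathsf A_Th-\theta h)\big)_+.$$
Suppose that $h\ge0$ and
$$\sup_{t\ge1}|h_t-\psi(t/T)|\le\eta_0.\tag{5}$$
Then $T^{-1}(\mathsf A_Th)_t=\mathbb E\,h_{t+J}$, where $\mathbb P(J=j)=T^{-1}(1-1/T)^j$ for $j\ge0$.

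The Kolmogorov distance $\kappa_T$ between $J/T$ and the standard exponential law tends to zero. Since $\psi$ is monotone,
$$|\mathbb E\,h_{t+J}-\bar\psi(t/T)|\le\eta_0+\psi(0+)\kappa_T\qquad\text{for all }t\ge1.$$
Fix $\eta_0=\delta/(2+2|\theta|)$. For large $N$, the argument of the positive part in $\tau_t$ is within $\delta$ of $Z(t/T)$.

So $\tau_t=0$ for $t\le2N$, and $\tau_t\ge\delta$ at $t=\lceil x_1T\rceil$. Also, $\tau$ is bounded by a constant. It is thus an $(N,B)$-alarm with $B=O(N)$, and its loss is $O(N)$.

**Step 4 – The planning instance.** Take the neighborhood in (∗) for $\eta=\eta_0/4$. Choose a finitely supported random variable $\Xi$, with rational values and probabilities, such that $\beta\Xi\in[-M,M]$ and $\mathrm{df}(\beta\Xi)$ is close to $\nu^*$. Choose a small rational $p>0$. Since $d_1\uparrow\beta$ as $T\to\infty$, these choices can be made so that, for large $T$, every law
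$$(1-p)\,\mathrm{df}(d_1\Xi)+p\mu,\qquad\mu\in\Delta([-M,M]),$$
lies in the neighborhood.

Extend the program for $\tau$ by Proposition 4.2 and compile it. Give $s_{\rm pay}$ the reward $-r_1$, and all other compiled states the reward $0$. Add an initial state with two zero-reward actions $a^\pm$. After $a^\pm$:

- with probability $1-p$, the agent receives $\Xi$ at time $1$ and moves to $\bot$;
- with probability $p$, it receives $r_0$ at time $1$ and enters $s_o^\pm$ at time $2$.

Returns in the second branch lie in $[d_1(r_0-r_1),d_1r_0]\subset[-M,M]$. So the return law of every policy lies in the neighborhood.

Let $u$ be a maximizer for the return law of any policy, and put
$$h_t=u(d_1r_0)-u(d_1r_0-r_1d_t),\qquad t\ge1.\tag{6}$$
Then $h\ge0$ and $|h_t-\psi(t/T)|\le2\eta+2L|r_0|(\beta-d_1)$. Hence (5) holds for large $T$.

The supremum of $\mathbb E\,u(G)$ over policies starting with $a^\pm$ is $C_u+pV_2(s_o^\pm)$, where $C_u$ does not depend on the action. The delay $\ell$ of $o$ is polynomial in $n$, so $2+\ell\le N$ for large $n$. Small instances can be padded.

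Let $\Delta>0$ be the uniform lower bound on $|o_t|/\Gamma(o)$ in Proposition 4.2. On a yes-instance, take any policy $\pi$ starting with $a^-$, and let $u$ be a maximizer for its return law. By (1) and (2),
$$Q(a^+)\ge C_u+pV_2(s_o^+)\ge C_u+pV_2(s_o^-)+p\Delta\ge K(\mathrm{df}(G^\pi))+p\Delta.$$
Thus $Q(a^+)\ge Q(a^-)+p\Delta$. On a no-instance the roles are reversed. Any solution with $\varepsilon\le p\Delta/2$ therefore decides the instance.

**Step 5 – The three bounds.** Two-stack machines simulate one-tape Turing machines with constant overhead, so the first kind of instance gives EXPTIME-hardness. For quantified formulas, $\Delta=2^{-O(n^2)}$, which gives PSPACE-hardness. For 3-SAT, $\Delta\ge2^{-C'n}$ for a constant $C'$. An algorithm with running time $\mathrm{poly}\cdot\varepsilon^{-c}$ would solve 3-SAT in time $\mathrm{poly}(n)2^{cC'n}$, contradicting ETH for small $c$. ∎

### C.2 Hardness without a Time Scale (Theorem 5.1)

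**Step 1 – The effective sequence.** Set $\beta=d_1$, and take $\nu^*$ and $u^*$ from Step 1 of Appendix C.1. Choose rationals $r_0,r_1$ such that $(d_1r_0,r_1)$ is admissible and $u^*(d_1r_0)<u^*(M)$.

Use (∗) with a small $\eta$. By concavity, there is $\mu>0$ such that every maximizer in the resulting neighborhood has slopes in $[\mu,L]$ to the left of $d_1r_0$. The sequence (6) then satisfies
$$\mu r_1d_t\le h_t\le Lr_1d_t,\qquad h_t-h_{t+1}\ge\mu r_1(d_t-d_{t+1})\ge\frac\mu L(t+1)^{-C}h_t.$$

**Step 2 – The alarm.** Put $q=\lceil L/\mu\rceil(2N+1)^C$ and
$$\tau_t=\big(h_{t+1}-(1-1/q)h_t\big)_+.$$
This signal is bounded by a constant and vanishes for $t\le2N$.

Suppose $h_{t+1}<(1-\frac1{2q})h_t$ for all $t\le q^2$. Then $d_{q^2+1}\le(L/\mu)e^{-q/2}$, which contradicts $\log(1/d_t)\le t^{o(1)}$ for large $N$. Hence some $t\le q^2$ has
$$\tau_t\ge h_t/(2q)\ge\mu r_1d_{q^2}/(2q).$$
So $\tau$ is an $(N,B)$-alarm for every integer $B\ge C''q^2/d_{q^2}$, where $C''$ is a constant.

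**Step 3 – Conclusion.** In case (a), take $B=N^{O(1)}$ and repeat Steps 4 and 5 of Appendix C.1 with this neighborhood and this alarm.

In case (b), fix a small rational $\xi>0$. For large $N$, we may take $B=2^{\lceil N^\xi\rceil}$. For 3-SAT, the construction time, the delay and $\log(1/\varepsilon)$ are all $\mathrm{poly}(n)N^{O(\xi)}$. In particular, the delay is at most $N-2$. A polynomial-time planner would solve 3-SAT in time $2^{O(\xi n)}$ for every small $\xi$, contradicting ETH. ∎

## Appendix D. Hyperbolic Discounting (Theorem 5.2)

The lower bounds follow from Theorem 5.1(a). For the upper bounds we use the following consequence of Baker (1977, Theorem 1). The *height* of an algebraic number is the largest absolute coefficient of its minimal polynomial over $\mathbb Z$.

> Let $\Lambda=\beta_0+\sum_{i=1}^k\beta_i\log\alpha_i$, with $k\ge2$ and principal logarithms. Suppose the $\alpha_i\notin\{0,1\}$ and the $\beta_i$ lie in a number field of degree at most $g$, and have heights at most $A\ge4$ and $B\ge4$, respectively. Put $\Omega=(\log A)^k$. If $\Lambda\ne0$, then
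> $$\log|\Lambda|>-(16kg)^{200k}\,\Omega\,\log\Omega\,\log(B\Omega).$$

Below, $S$ is the number of states, and "poly" denotes a polynomial in the input length.

**Step 1 – Truncation and polynomial space.** In an episodic MDP, every policy reaches $\bot$ within $S$ steps with probability at least $p_{\min}^S$, where $p_{\min}$ is the least positive transition probability. Truncating at horizon $H'$ therefore changes all values by at most
$$2^{\rm poly}\exp(-H'2^{-{\rm poly}}).\tag{7}$$
For $\varepsilon>0$ in binary, a horizon $H'=2^{\rm poly}$ makes this at most $\varepsilon/4$. Run backward induction, storing only the current value vector and rounding to accuracy $\varepsilon/(4H')$. Bellman updates are non-expansive, so the rounding errors total at most $\varepsilon/4$. This finds an $\varepsilon$-optimal action in polynomial space.

**Step 2 – An explicit time of stationarity.** We have $d_t=T\int_0^1\gamma^{T+t-1}d\gamma$. By Blackwell (1962), some deterministic stationary policy $\pi$ is optimal for all discount factors sufficiently close to $1$. Let $P_\pi$ be its transition matrix on the states other than $\bot$, and let $v_\gamma=(I-\gamma P_\pi)^{-1}r_\pi$. For a state and action, set
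$$E(\gamma)=v_\gamma(s)-r(s,a)-\gamma\sum_{s'}P(s'|s,a)v_\gamma(s').$$
Then $E\ge0$ near $1$. Also $|E|\le2^{\rm poly}$ on $[0,1]$, because expected absorption times are at most $2^{\rm poly}$.

By Cramer's rule, $E$ is a ratio of integer polynomials of degree at most $S$, with coefficients of polynomial bit length. The denominator is a positive multiple of $\det(I-\gamma P_\pi)$, which is positive on $[0,1]$.

If $E\not\equiv0$, expand its numerator in powers of $1-\gamma$. The first nonzero coefficient is a positive integer. Hence there is $\delta=2^{-{\rm poly}}$ such that $|E|\le1/\delta$ on $[0,1]$ and $E(\gamma)\ge\delta(1-\gamma)^S$ on $[1-\delta,1]$. Keeping only the contributions of $[1-\delta/2,1-\delta/4]$ and $[0,1-\delta]$ gives
$$\int_0^1\gamma^jE(\gamma)\,d\gamma\ge\delta(\delta/4)^{S+1}(1-\delta/2)^j-\delta^{-1}(1-\delta)^j.$$
This is nonnegative for all $j\ge H$, for some $H=2^{\rm poly}$.

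The value of following $\pi$ from time $t$ is $U_t=T\int_0^1\gamma^{T+t-1}v_\gamma\,d\gamma$. We have shown that, for every $t\ge H$ and every $(s,a)$,
$$U_t(s)\ge d_tr(s,a)+\sum_{s'}P(s'|s,a)U_{t+1}(s').$$
Iterate this inequality along any policy. Since $U$ is bounded and absorption is almost sure, $\pi$ is optimal from time $H$ on. By backward induction, each $Q(a)$ is attained by a deterministic Markov policy that agrees with $\pi$ from time $H$ on.

**Step 3 – Values as linear forms in logarithms.** Put $J=T+H+S$. For two first actions,
$$Q(a)-Q(a')=\rho+T\sum_{j\ge0}\frac{x_j}{J+j},\qquad x_j=\mu P_\pi^{S+j}r_\pi.$$
Here $\mu$ is the difference of the two state distributions at time $H$, and $\rho$ collects the terms before time $H+S$. Both are rational with $2^{\rm poly}$ bits.

We can write $x_j=\sum_\lambda p_\lambda(j)\lambda^j$, where $\lambda$ ranges over the distinct nonzero eigenvalues of $P_\pi$. These satisfy $|\lambda|<1$. The coefficients of the polynomials $p_\lambda$ are determined from the first terms $x_j$ by a nonsingular confluent Vandermonde system of size at most $S$.

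Divide $p_\lambda(j)$ by $J+j$. The series arising from the quotient sums to a rational expression in $\lambda$ and these coefficients. The remainder is a constant, and
$$\sum_{j\ge0}\frac{\lambda^j}{J+j}=-\lambda^{-J}\Big(\log(1-\lambda)+\sum_{i=1}^{J-1}\frac{\lambda^i}i\Big).$$
Therefore
$$Q(a)-Q(a')=\beta_0+\sum_\lambda\beta_\lambda\log(1-\lambda),$$
with coefficients in the splitting field of the characteristic polynomial. This field has degree at most $S!$.

**Step 4 – Separation.** The numbers $\lambda$ and $1-\lambda$ have polynomial logarithmic height. Expanding determinants in full expresses each coefficient $\beta_0,\beta_\lambda$ by an arithmetic formula of size $2^{\rm poly}$. Its leaves are eigenvalues and rationals with $2^{\rm poly}$ bits.

The logarithmic Weil height of the result of one arithmetic operation is at most the sum of those of its arguments, plus $\log2$. An algebraic number of degree $g$ and logarithmic Weil height $\mathsf h$ has height at most $(2e^{\mathsf h})^g$.

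Baker's bound thus applies with $k\le\max(S,2)$, $g\le S!$, $\log A\le{\rm poly}$ and $\log B\le2^{\rm poly}$, after adding terms with zero coefficient if necessary. It gives
$$Q(a)=Q(a')\qquad\text{or}\qquad|Q(a)-Q(a')|\ge2^{-2^{\rm poly}}.$$
By (7), some horizon $H'=2^{\rm poly}$ approximates every $Q(a)$ to within one fifth of this gap. Exact rational backward induction up to $H'$ takes exponential time and decides all comparisons, including ties. ∎

## Appendix E. Performance Bound for the Randomized Clock (Theorem 6.1)

Rescale the rewards and $f$ so that $R_{\max}=1$. Note that $L\ge1$. The OCE is monotone and commutes with adding constants, so truncating at $H$ costs at most $\varepsilon W/2$ in total. From now on, $d$, $G$ and $W$ refer to the truncated discount function.

**Step 1 – The clock error.** Let $I_t$ be the clock at time $t$, and put $\tilde d_t=d_{t_{I_t}}$. For $1\le v\le H$, let $\Theta_v$ be the first time at which $t_{I_t}\ge v$.

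If $i$ is the first index with $t_i\ge v$, then $\Theta_v$ is a sum of independent geometric variables with means $n_0,\dots,n_{i-1}$. Hence
$$\mathbb E\,\Theta_v=t_i\in[v,(1+\eta)v],\qquad\mathrm{Var}\,\Theta_v=\sum_{j<i}n_j(n_j-1)\le\eta v\,t_i\le2\eta v^2.$$
It follows that $\mathbb E|\Theta_v-v|\le3\sqrt\eta\,v$.

With $\delta_v=d_{v-1}-d_v\ge0$, we have
$$d_t=\sum_v\delta_v\mathbf 1[t<v],\qquad\tilde d_t=\sum_v\delta_v\mathbf 1[t<\Theta_v],\qquad W=\sum_vv\,\delta_v.$$
Therefore $\mathbb E\sum_t|\tilde d_t-d_t|\le3\sqrt\eta\,W$, and $\bar W=\mathbb E\sum_t\tilde d_t\in[W,2W]$.

**Step 2 – The stock error.** Under any policy, the rounding errors are martingale differences with conditional variances at most $\eta\bar W\tilde d_t$. Their sum has second moment at most $\eta\bar W^2$. Since $0\le G\le\bar W$, capping cannot increase the distance from $G$. The final stock $z$ thus satisfies
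$$\mathbb E|z-G|\le5\sqrt\eta\,W.\tag{8}$$
This holds for every policy, including those that observe the clock and the stock.

**Step 3 – Comparing the two problems.** A policy of the original MDP can be used in the augmented one by ignoring the extra coordinates. Conversely, simulating these coordinates turns an augmented policy into a randomized, history-dependent policy of the original MDP.

For each $c$, inequality (8) shows that $\mathbb E f(c+z)$ and $\mathbb E f(c+G)$ differ by at most $5\sqrt\eta LW$ under every policy. Restricting $c\in[-\bar W,0]$ to the grid costs at most $(1+L)\eta\bar W\le4\eta LW$. The returned policy is therefore within $14\sqrt\eta LW\le\varepsilon LW/2$ of the optimum of the truncated problem. Adding the truncation error gives the stated bound.

Finally, $m=O(\eta^{-1}\log H)$, and the augmented MDP terminates almost surely under every policy. Each of the $O(1/\eta)$ problems is thus solved by a linear program of polynomial size, which yields a stationary optimal policy. ∎
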